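# ColdSPD: A Cold-Start Approach for Decentralized Soft Clustering at the Labeled-Data Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized federated learning lets clients train models by exchanging messages with their neighbors. When each client's data is an unlabeled mixture of $S$ distributions, soft clustering supports personalization by learning one model per distribution. FedSPD does this while sending one model per round. However, its guarantee assumes that every iterate is already close to its target, and its leading term does not improve with the number of clients. We propose **ColdSPD**, which keeps the one-model limit and starts from an *arbitrary* point. For separated clusters with $L$-smooth, $\mu$-strongly convex risks and gradient variance $v^2$, it reaches excess risk $\epsilon$ on any connected graph of diameter $D$ in

$$O\Big(\frac{v^2}{\mu n\epsilon}\Big)+\tilde O\Big(\sqrt{L/\mu}\,(D+S)\Big)$$

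rounds, where $n$ is the effective number of clients per cluster. Up to logarithms, this is the cost of accelerated minibatch SGD when every data point carries its cluster label. Lower bounds show that the first term, the required separation, and the worst-case range of attainable $\epsilon$ are optimal up to constants.

## 1 Introduction

Federated learning (FL) trains models on data that stays with its owners. In **decentralized federated learning** (DFL), clients communicate only along the edges of a graph. A single shared model may serve clients with different data poorly. **Soft clustering** therefore treats each client's data as a mixture of $S$ common distributions and learns an optimal model, or *cluster center*, for each one (Marfoq et al., 2021; Ruan and Joe-Wong, 2022).

Lin, Yağan and Joe-Wong (2025) introduced **FedSPD**, in which a client trains and transmits only one center per round. Their main theorem bounds the number of rounds needed for accuracy $\epsilon$ by

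$$\tilde O\left(\frac{\sqrt{L+\mu}}{\mu\sqrt\epsilon}\Big(\sigma+\sqrt{\tfrac nN}\,v\Big)+\frac{L\beta n^{3/2}\ln(1/\epsilon)}{\mu p\sqrt N(n-\epsilon_N)}+v^2\,\frac{n^2+L^2\epsilon_N^2+\epsilon_N(S-1)}{\mu n^2\epsilon}\right).\tag{1}$$

Here $n$ of the $N$ clients update a given cluster, and $\epsilon_N$ bounds the expected number that use misassigned data. The constant $\sigma$ bounds the gradients, and $(p,\beta)$ describes the speed of consensus. The last term is at least $v^2/(\mu\epsilon)$, the cost for one client learning alone from labeled data. The theorem also assumes that all estimated centers stay near the true ones at all times.

Removing this assumption is the main **technical challenge**. Clients need good centers to assign their data, and good assignments to train the centers. Far from the optima, the gradients of two clusters may merge and separate many times, so it is unclear which gradient continues which optimization path. We use one data point, an *anchor*, to stand for its cluster. The anchor makes only logarithmically many randomized decisions, which keeps the algorithm from overfitting to it. Our **contributions** are the following.

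- We propose **ColdSPD**, which needs no warm start, no condition on its iterates, no gradient bound and no assumed consensus rate. The loss on an individual data point may be non-convex.
- We **prove a faster rate** in Theorem 5.9. The leading term of (1) improves by a factor of $n$, the $1/\sqrt\epsilon$ term disappears, and $L/\mu$ is replaced by its square root.
- We **prove lower bounds** in Theorem 6.1. Our rate holds above an error floor, which vanishes for bounded noise and well-separated clusters. Some floor is unavoidable in general, and Theorem 6.2 shows that (1) also needs one.

Section 2 reviews earlier work, Section 3 sets up the problem, and Section 4 describes the algorithm. Sections 5 and 6 state the upper and lower bounds, and Section 7 concludes.

## 2 Related Work

**Decentralized optimization** is well understood when each stochastic gradient comes from a known objective. Koloskova et al. (2020) prove linear speedup under changing topologies, and Takezawa et al. (2026) sharpen the dependence on the graph. Sun and Yuan (2026) and Kluger et al. (2026) give accelerated stochastic methods. Scaman et al. (2017) obtain a dependence on the diameter through a spanning tree, as we do. These results do not treat hidden cluster labels.

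**Clustered FL** guarantees commonly require a warm start, as for IFCA (Ghosh et al., 2020) and FedSoft (Ruan and Joe-Wong, 2022). FedEM (Marfoq et al., 2021) converges to a stationary point. Su et al. (2022) prove global convergence for mixed linear regression. Werner et al. (2023) cluster gradients for general smooth losses when each client belongs to a single cluster. Their separation requirement scales as the inverse of the cluster weight, whereas ours scales as its inverse square root. They also prove a two-cluster error floor, which Theorem 6.1(b) extends to arbitrary weights.

**Mixtures of general losses** have been studied in centralized settings. Ghosh (2026) analyzes gradient EM. Ding et al. (2024) give a seeding rule with approximation factor $O((L/\mu)^2\ln S)$. The closest predecessor of our cold start is the list-decoding algorithm of Charikar et al. (2017). These three results require strong convexity of the individual losses. Charikar et al. measure noise by a spectral norm on the sample, uniformly over parameters, so their guarantee and ours are incomparable. To our knowledge, the labeled-data rate from a cold start was not known under the assumptions of Section 5.

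**Techniques we borrow.** Our search follows the halving argument (Littlestone, 1988), in the spirit of the median mechanism (Roth and Roughgarden, 2010). It uses the exponential mechanism (McSherry and Talwar, 2007) to limit overfitting, as in adaptive data analysis (Dwork et al., 2015). Its analysis uses correlated sampling (Kleinberg and Tardos, 2002). We also use the majority-ball estimator (Nemirovski and Yudin, 1983), centered clipping (Karimireddy et al., 2021), and acceleration with inexact gradients (Nesterov, 2004; Schmidt et al., 2011).

**Comparison with FedSPD.** We keep its mixture model, its smallest-loss assignment rule and its message size. Appendix B compares the guarantees in detail.

## 3 Problem Formulation

There are $N$ clients on a fixed, connected, undirected graph of diameter $D$. Client $i$ draws independent data points from $\sum_{s=1}^S u_{is}P_s$, where $S\ge2$. Neither the proportions $u_{is}$ nor the cluster $s(d)$ that generated a point $d$ are observed. For a model $x\in\mathbb R^X$, cluster $s$ has risk $F_s(x)=\mathbb E_{d\sim P_s}\ell(x,d)$, with minimizer $c_s^*$ and minimum $F_s^*$.

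| Notation | Description |
|---|---|
| $w_s=\frac1N\sum_i u_{is}$ | Weight of cluster $s$ |
| $w\le\min_s w_s$ | Known lower bound on the weights, so $w\le1/S$ |
| $n=Nw$ | Effective number of clients per cluster, taken to be at least 1 |
| $Q=\sum_s w_sP_s$ | Pooled distribution, with $Q(f)=\mathbb E_Qf$ |
| $\delta\le\min_{s\ne s'}\lVert c_s^*-c_{s'}^*\rVert$ | Separation |
| $x^0,\ R$ | Starting point and known radius $R\ge\max\{v/\mu,\max_s\lVert x^0-c_s^*\rVert\}$ |
| $\kappa=L/\mu$ | Condition number |

In one **round**, a client may:

- draw one data point;
- make $S+1$ evaluations of $\ell$ or $\nabla\ell$ on points it holds;
- send its neighbors one vector in $\mathbb R^X$ and $O(1)$ scalars.

A local dataset of $T$ independent points therefore suffices for $T$ rounds.

An algorithm has **accuracy $\epsilon$** if every client outputs $\hat c_1,\dots,\hat c_S$ such that, for some possibly random permutation $\pi$,

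$$\mathbb E\big[F_s(\hat c_{\pi(s)})-F_s^*\big]\le\epsilon\qquad\text{for all }s.$$

By strong convexity, this also gives $\mu\,\mathbb E\|\hat c_{\pi(s)}-c_s^*\|^2\le2\epsilon$.

The **misassignment rate** of a rule $\phi$ that maps points to clusters is

$$\chi(\phi)=\max_s\frac1{w_s}\Pr_{d\sim Q}\big[\text{exactly one of }s(d)=s\text{ and }\phi(d)=s\text{ holds}\big].$$

It plays the role of $\epsilon_N/n$ in (1).

## 4 Proposed ColdSPD Algorithm

The algorithm has **four steps**. The first two find a rough model, or *seed*, for each cluster. The last two use the seeds to assign data and train the centers. Given a target $0<\epsilon\le v^2/\mu$ and a sufficiently large absolute constant $C_0$, set

$$Y=\frac{15N\kappa LR^2}{\epsilon},\quad\Lambda=\ln Y,\quad\theta=\kappa^{-1/2},\quad K=\lceil2\Lambda/\theta\rceil,\quad b=\lceil C_0\Lambda\rceil,$$

$$J=\lceil4\ln(2/w)\rceil,\quad\gamma=10Jv,\quad r=3J\gamma,\quad\Delta=\max\{4r,\,8v/\sqrt w\},$$

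$$\alpha=\frac{\mu\epsilon}{1000v^2},\qquad\lambda=\frac v{\sqrt\alpha}.$$

Since $J^2\sqrt w$ is bounded, $\Delta=\Theta(v/\sqrt w)$. The algorithm does not need to know $\delta$.

**Communication.** The clients build a breadth-first spanning tree in $O(D)$ rounds. An *aggregation* either sums the clients' vectors or selects the one with the smallest key. By standard pipelining, $k$ aggregations can be computed and delivered to every client in $O(D+k)$ rounds (Peleg, 2000). All clients thus keep the same state. We use two sampling routines.

- $\mathrm{Draw}(f)$, for $f$ with values in $[0,1]$. Each client draws a Poisson$(b)$ number of new points, capped at $2b$. It keeps each point $d$ with probability $f(d)$ and gives it a uniform random key. The kept point with the smallest key in the network is selected, if there is one. Only gradients of that point are transmitted.
- $\mathrm{Med}_t(A,y)$, for a set $A$ of data points. Call $\mathrm{Draw}(\mathbf 1_A)$ $b$ times and take the gradients at $y$. Return the first gradient that has more than $b/2$ of them within distance $2t$. Return $0$ if there is none.

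**Trajectories.** Starting from $x_0=z_0=x^0$, any vectors $g_0,\dots,g_{K-1}$ define a trajectory of Nesterov's method:

$$y_k=\frac{x_k+\theta z_k}{1+\theta},\qquad x_{k+1}=y_k-\frac{g_k}L,\qquad z_{k+1}=(1-\theta)z_k+\theta y_k-\frac\theta\mu g_k.\tag{2}$$

Let $\rho_k=\frac\theta2(1-\frac\theta2)^{K-1-k}$, so that $\sum_k\rho_k\le1$. The trajectory's *discrepancies* from a point $d$ and from a cluster $s$ are

$$Z(d)=\sum_k\rho_k\|\nabla\ell(y_k,d)-g_k\|,\qquad Z_s=\sum_k\rho_k\|\nabla F_s(y_k)-g_k\|.$$

**Step 1: Anchored search.** This subroutine takes an anchor $d_0$ and maintains a filter $A$, initially the set of all data points. It performs $J$ epochs, each of which does the following.

1. Generate a trajectory with $g_k=\mathrm{Med}_r(A,y_k)$.
2. Let $a_k=\nabla\ell(y_k,d_0)$. The anchor's client picks an index $k$ with probability proportional to $\rho_k(\|a_k-g_k\|-3r)_+$, taking $k=0$ if all these weights vanish. It broadcasts $k$ and $a_k$.
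3. Call $\mathrm{Draw}(f)$ with $f(d)=\exp(-\|\nabla\ell(y_k,d)-a_k\|/\gamma)$. Let $h$ be the selected point's gradient at $y_k$, or $0$ if none is selected.
4. Replace $A$ by $A\cap\{d:\|\nabla\ell(y_k,d)-h\|\le2r/3\}$.

In each epoch, either the trajectory fits the anchor's cluster or the anchor points to a place where it does not. In the second case the filter shrinks around that cluster.

**Step 2: Seed selection.** The clients maintain a list of at most $S$ trajectories, initially empty. A point is *unexplained* if $Z(d)>4\Delta$ for every listed trajectory. The following stage is repeated $J$ times.

1. Draw $Sb$ anchors by independent calls to $\mathrm{Draw}$ on the set of unexplained points. Run Step 1 in parallel for all anchors obtained.
2. Audit each resulting trajectory. Every client draws $b$ new points, and the trajectory passes if at least $nb/2$ of all these points have $Z(d)\le2\Delta$.
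3. Go through the passing trajectories. While there is room, list a trajectory if its endpoint $x_K$ is farther than $20\Delta/\mu$ from all listed endpoints.

The listed endpoints are the seeds $c_1^0,\dots,c_S^0$. Any missing seed is set to $x^0$.

**Step 3: Data clustering.** Fix the rule $\phi(d)=\arg\min_s\ell(c_s^0,d)$, with ties broken by index.

**Step 4: Cluster center updates.** Run (2) for all clusters in parallel. Let $y_{s,k}$ be the query point of cluster $s$ at iteration $k$. The clients first compute the references $m_s=\mathrm{Med}_{3v}(\{\phi=s\},y_{s,k})$. They then spend

$$\tau_k=b+\Big\lceil\frac\theta{\alpha n}(1-\theta/4)^{K-1-k}\Big\rceil$$

rounds on local training. In each of these rounds, a client draws $d$, sets $s=\phi(d)$, and projects $\nabla\ell(y_{s,k},d)$ onto the ball of radius $\lambda$ about $m_s$. The vector $g_{s,k}$ is the network-wide mean of the projected gradients for cluster $s$, or $m_s$ if there are none.

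**Final step.** Output the endpoints, replacing by $x^0$ any that is farther than $(1+\sqrt\kappa)R$ from $x^0$. Clients may then personalize as in FedSPD. Like (1), our guarantee concerns the centers.

## 5 Convergence Analysis

Our main result is Theorem 5.9. We list the assumptions and then analyze the steps in order. Appendix A contains the proofs.

**Assumptions.** The first two are also made for FedSPD, and they hold throughout.

**Assumption 5.1** (Strong convexity and smoothness). Every $F_s$ is $L$-smooth and $\mu$-strongly convex, with $\mu>0$.

**Assumption 5.2** (Bounded variance). The loss is measurable, and continuously differentiable in $x$. For all $s$ and $x$, the noise $\xi_s(x,d)=\nabla\ell(x,d)-\nabla F_s(x)$ satisfies $\mathbb E_{P_s}\xi_s=0$ and $\mathbb E_{P_s}\|\xi_s\|^2\le v^2$, with $v>0$.

The third is needed only for the cold start.

**Assumption 5.3** (Separation). $\delta\ge60\Delta/\mu$. This holds whenever $\delta\ge Cv/(\mu\sqrt w)$ for a suitable absolute constant $C$.

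The threshold does not involve $L$. To take advantage of lighter tails, we also define the directional moments

$$\nu_q=\sup_{s,\,x,\,\|e\|=1}\big(\mathbb E_{P_s}|\langle\xi_s(x,d),e\rangle|^q\big)^{1/q}.$$

They may be infinite for $q>2$, but $\nu_2\le v$ always holds.

**Results.** A trajectory with small discrepancy from a cluster ends near that cluster's center.

**Theorem 5.4** (Descent with inexact gradients). Every trajectory satisfies $F_s(x_K)-F_s^*\le(v+2Z_s)^2/\mu$ for every $s$.

One anchor is enough to find such a trajectory, whatever the other clusters are.

**Theorem 5.5** (Anchored search). Suppose the anchor's law has density at most 2 with respect to $P_s$. With probability at least $1/2$, some trajectory of Step 1 has $Z_s\le4r$.

**Theorem 5.6** (Cold start). Under Assumption 5.3, with probability at least $1-1/Y$ the seeds can be relabeled so that $F_s(c_s^0)-F_s^*\le\mu\delta^2/72$ for all $s$. Steps 1 and 2 take $O(\sqrt\kappa\,\Lambda^3(D+S\Lambda^4))$ rounds.

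We next bound the assignment error and its effect on training.

**Theorem 5.7** (Assignment error). Let $0<\alpha_0\le1/2$, and suppose that $F_s(c_s^0)-F_s^*\le\frac\mu2(\frac12-\alpha_0)^2\delta^2$ for all $s$. Then the rule of Step 3 satisfies

$$\chi(\phi)\le\frac2w\inf_{q\ge2}\Big(\frac{\nu_q}{\alpha_0\mu\delta}\Big)^q.$$

**Theorem 5.8** (Training with a fixed rule). For any fixed rule with $\chi(\phi)\le\alpha$, Step 4 and the final step achieve accuracy $2\epsilon/3$. They take

$$O\Big(\frac{v^2}{\mu n\epsilon}+\sqrt\kappa\,\Lambda(D+S\Lambda^2)\Big)$$

rounds.

**Theorem 5.9** (Cluster convergence rate). Let Assumptions 5.1–5.3 hold, and define

$$\epsilon_0=\frac{2000\,v^2}{\mu w}\inf_{q\ge2}\Big(\frac{3\nu_q}{\mu\delta}\Big)^q\ \le\ \frac{18000\,v^4}{\mu^3\delta^2w}.$$

For every starting point and every positive $\epsilon\in[\epsilon_0,\,v^2/\mu]$, ColdSPD achieves accuracy $\epsilon$, with all clients holding the same centers, in

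$$T=O\Big(\frac{v^2}{\mu n\epsilon}+\sqrt\kappa\,\Lambda^3(D+S\Lambda^4)\Big)=O\Big(\frac{v^2}{\mu n\epsilon}\Big)+\tilde O\big(\sqrt\kappa\,(D+S)\big)$$

rounds.

The starting distance enters only through the logarithm $\Lambda$, and the graph does not affect the first term. For sub-Gaussian noise, $\epsilon_0$ decays exponentially in $\delta^2$. If the noise is bounded by a constant smaller than $\mu\delta/3$, then $\epsilon_0=0$ and every accuracy is attainable. The algorithm does not need to know the tails.

## 6 Lower Bounds

The next theorem applies even to algorithms with unlimited computation and message size.

**Theorem 6.1** (Limits of any algorithm). Fix a connected graph, $X\ge S\ge2$, $1/N\le w\le1/S$, $x^0=0$ and $R=3\delta$. Suppose a $T$-round algorithm has accuracy $\epsilon$ on all instances that satisfy Assumptions 5.1 and 5.2, with weights at least $w$ and separation at least $\delta$.

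- **(a) Rounds.** If $\delta\ge v/(\mu\sqrt w)$ and $\epsilon<v^2/(32\mu)$, then $T\ge\max\{v^2/(32\mu n\epsilon),\,D/2\}$.
- **(b) Accuracy.** If $\delta\ge v/(\mu\sqrt w)$, then $\epsilon\ge v^4/(2048\mu^3\delta^2w)$.
- **(c) Separation.** If $S=2$, $w\le1/4$ and $\delta=v/(\mu\sqrt{2w})$, then $\epsilon\ge v^2/(80\mu w)$.

By (a), the first term of Theorem 5.9 is optimal. When $\kappa$ and $S$ are bounded, the whole bound is optimal up to logarithms on every graph. By (b), the worst-case range of $\epsilon$ cannot be enlarged by more than a constant factor. By (c), the order of Assumption 5.3 is necessary for accuracy $O(v^2/\mu)$ as $w\to0$.

Bound (1) is stated for every $\epsilon$. The following example shows that it needs a restriction, and that FedSPD can stall a factor of order $1/w$ above the accuracy ColdSPD attains.

**Theorem 6.2** (Bias of FedSPD). Let $w\le1/2$ and $\delta\ge v/(\mu\sqrt w)$. There are a two-cluster instance and an initialization with the following property. For all learning rates in $(0,1/L)$ and all rounds, FedSPD satisfies its bounded cluster error assumption, yet its averaged first center has expected excess risk at least $v^4/(3200\mu^3\delta^2w^2)$.

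## 7 Conclusion

ColdSPD learns the centers of a soft-clustered network from an arbitrary starting point, with one model per message and optimal linear speedup. Its round count matches accelerated training on labeled data up to logarithms.

We have not shown that the product $\sqrt\kappa(D+S)$ is necessary. The algorithm also relies on a fixed spanning tree and stores $\tilde O(S\sqrt\kappa)$ vectors during the search. Its constants are large and unoptimized, and we report no experiments. Extending it to changing graphs and to a separation condition based only on $\nu_2$ are natural next steps.

# Supplementary Material

## A Proof of the Theorems

We use two Chernoff bounds for a variable $B$ that is Poisson or a sum of independent indicators:

- If $\mathbb EB\ge M$ and $0<\eta<1$, then $\Pr[B\le(1-\eta)M]\le e^{-\eta^2M/2}$.
- If $\mathbb EB\le M$, then $\Pr[B\ge2M]\le e^{-M/3}$.

Since $\epsilon\le v^2/\mu\le LR^2$ and $2\le S\le1/w\le N$, we have $Y\ge30$, $1/\alpha\le Y^3$, and $J,K,S,N=O(Y)$. Also $J=O(\Lambda)$ and $J\ge6$.

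Call an event *rare* if its probability given the past is at most $Ne^{-b/24}$. The proofs exclude $O(J^2KSb^2)$ rare events, whose total probability is $O(Y^5b^2e^{-b/24})$. We fix $C_0$ so that this total is at most $1/Y$ and $b\ge16\ln(1/\alpha)$.

In any call to $\mathrm{Draw}$, it is rare for a client to exceed the cap $2b$. We include these events in the count and analyze $\mathrm{Draw}$ without the cap.

**Lemma A.1** (Sampling).

1. $\mathrm{Draw}(f)$ selects nothing with probability $e^{-NbQ(f)}$. Otherwise, the selected point and its hidden label have the law of $Q$ reweighted by $f$.
2. If $e^{-\eta}\le f/f'\le e^\eta$, the outputs of $\mathrm{Draw}(f)$ and $\mathrm{Draw}(f')$ are within total variation distance $\eta$.
3. Let $A,y,u$ be fixed before the call. Suppose that $Q(A)\ge w/2$ and $Q(\|\nabla\ell(y,d)-u\|\le t\mid A)\ge3/4$. Outside rare events, $\|\mathrm{Med}_t(A,y)-u\|\le3t$.

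*Proof.* The kept points form a Poisson process with intensity $Nbf\,dQ$, which gives the first claim.

For the second, run both calls with the same points, keys and uniform acceptance thresholds. If no point is kept under $\max(f,f')$, the outputs agree. Otherwise, consider the point with the smallest key kept under $\max(f,f')$. Both calls select it with probability $Q(\min(f,f'))/Q(\max(f,f'))\ge e^{-\eta}\ge1-\eta$.

For the third, each draw fails with probability at most $e^{-nb/2}$. If none fails, then except with probability $e^{-b/24}$, more than half of the gradients lie within $t$ of $u$. Each of these qualifies as an output. Any qualifying gradient is within $2t$ of one of them, because two majorities intersect. ∎

### A.1 Proof of Theorem 5.4

Drop the cluster index and define

$$V_k=F(x_k)-F^*+\frac\mu2\|z_k-c^*\|^2,\qquad e_k=g_k-\nabla F(y_k).$$

Write $x,y,z$ for the iterates at step $k$, and $G=\nabla F(y)$. Let $\tilde x,\tilde z,\tilde V$ be the next values if $g_k$ were equal to $G$.

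Set $u=(1-\theta)z+\theta y-c^*$. Since $\theta(z-y)=y-x$, we have $\theta u=(1-\theta)(y-x)+\theta(y-c^*)$. Smoothness and $\theta^2/\mu=1/L$ give

$$F(\tilde x)\le F(y)-\frac{\|G\|^2}{2L},\qquad\frac\mu2\|\tilde z-c^*\|^2=\frac\mu2\|u\|^2-\theta\langle G,u\rangle+\frac{\|G\|^2}{2L}.$$

Adding these and using convexity of the squared norm yields

$$\begin{aligned}\tilde V\le{}&(1-\theta)\Big[F(y)+\langle G,x-y\rangle-F^*+\frac\mu2\|z-c^*\|^2\Big]\\&+\theta\Big[F(y)+\langle G,c^*-y\rangle+\frac\mu2\|y-c^*\|^2-F^*\Big].\end{aligned}$$

The first bracket is at most $V_k$ by convexity. The second is nonpositive by strong convexity. Hence $\tilde V\le(1-\theta)V_k$.

The actual iterates are $\tilde x-e_k/L$ and $\tilde z-\theta e_k/\mu$. By smoothness,

$$V_{k+1}\le\tilde V-\langle\psi,e_k\rangle+\frac{\theta^2}\mu\|e_k\|^2,\qquad\psi=\frac{\nabla F(\tilde x)}L+\theta(\tilde z-c^*).\tag{3}$$

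From $\|\nabla F(\tilde x)\|^2\le2L(F(\tilde x)-F^*)$ and Cauchy–Schwarz, we get $\|\psi\|\le2\theta\sqrt{\tilde V/\mu}$. The right side of (3) is therefore at most $(\sqrt{\tilde V}+\theta\|e_k\|/\sqrt\mu)^2$, so

$$\sqrt{V_{k+1}}\le(1-\theta/2)\sqrt{V_k}+\theta\|e_k\|/\sqrt\mu.$$

Since $V_0\le LR^2$, the choice of $K$ gives

$$(1-\theta/2)^KV_0\le LR^2/Y\le\epsilon/30\le v^2/\mu.\tag{4}$$

Unrolling the recursion gives $\sqrt{V_K}\le(v+2Z_s)/\sqrt\mu$. ∎

For later use, take expectations in (3) conditionally on any history that determines $x_k$ and $z_k$. Young's inequality gives $\|\psi\|\,\|\mathbb Ee_k\|\le\frac\theta2\tilde V+\frac{2\theta}\mu\|\mathbb Ee_k\|^2$. Hence

$$\mathbb EV_{k+1}\le(1-\theta/2)V_k+\frac{2\theta}\mu\|\mathbb Ee_k\|^2+\frac{\theta^2}\mu\mathbb E\|e_k\|^2.\tag{5}$$

### A.2 Proof of Theorem 5.5

Call an epoch *successful* if its trajectory has $Z_s\le4r$. We follow the search only until its first successful trajectory. The *ideal search* uses $a_k^*=\nabla F_s(y_k)$ in place of $a_k$, so it does not depend on the anchor.

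**The ideal search succeeds.** We show by induction that, outside the exceptional events identified below, $j\le J$ unsuccessful epochs leave

$$P_s(A)\ge1-\frac{9jv^2}{r^2}\ge\frac12,\qquad Q(A)\le(3/4)^j.\tag{6}$$

This holds for $j=0$. Assume it holds at the start of an unsuccessful epoch. Then $Q(A)\ge w/2$, and

$$\sum_k\rho_k(\|a_k^*-g_k\|-3r)_+\ge Z_s-3r>r.\tag{7}$$

The chosen index therefore satisfies $\|a_k^*-g_k\|>3r$. Apply Lemma A.1(3) with $u=a_k^*$ at every step of the epoch. Outside rare events, the chosen index must have

$$Q\big(\|\nabla\ell(y_k,d)-a_k^*\|\le r\ \big|\ A\big)<3/4.\tag{8}$$

Let $f^*$ be the ideal sampling weight. Jensen's inequality gives $Q(f^*)\ge we^{-v/\gamma}\ge w/2$, so it is rare for the draw to fail. The probability that it selects a point with $\|h-a_k^*\|>r/3$ is at most

$$\frac{e^{-r/(3\gamma)}}{Q(f^*)}\le\frac2we^{-J}\le e^{-3J/4}.$$

Otherwise, the ball of radius $2r/3$ about $h$ contains the ball of radius $r/3$ about $a_k^*$. By Chebyshev's inequality, $P_s(A)$ then falls by at most $9v^2/r^2$. The same ball lies inside the ball of radius $r$ about $a_k^*$. By (8), $Q(A)$ is multiplied by at most $3/4$. This proves (6).

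After $J$ unsuccessful epochs, (6) would give $w/2\le Q(A)\le(3/4)^J<e^{-J/4}\le w/2$, a contradiction. The ideal search thus fails with probability at most $Je^{-3J/4}+1/Y\le0.07+1/Y$.

**The real search usually agrees with it.** The anchor affects later trajectories only through the choices of $k$ and $h$. While the two searches agree, give them the same trajectory and couple each choice maximally, conditionally on the anchor and their common history. The ideal search remains independent of the anchor, because its transition probabilities do not involve it. By the density assumption, every query point $y$ chosen by the ideal search satisfies

$$\mathbb E\big[\|\xi_s(y,d_0)\|\ \big|\ \text{ideal history}\big]\le2v.$$

Consider first the choice of $k$ in an unsuccessful epoch. For nonnegative weight vectors $\omega$ and $\omega^*\ne0$, the normalized distributions are within total variation distance $\|\omega-\omega^*\|_1/\|\omega^*\|_1$. This bound also covers $\omega=0$, when it equals 1. The numerator is at most $\sum_k\rho_k\|\xi_s(y_k,d_0)\|$, and the denominator exceeds $r$ by (7). So the searches first disagree at this choice with probability at most $2v/r$.

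For the choice of $h$, Lemma A.1(2) applies with $\eta=\|\xi_s(y_k,d_0)\|/\gamma$. The searches first disagree there with probability at most $2v/\gamma$.

The total probability of disagreement is at most

$$2J\Big(\frac vr+\frac v\gamma\Big)=\frac1{15J}+\frac15\le0.22.$$

Allowing another $1/Y$ for the cap, the real search fails with probability at most $0.29+2/Y<1/2$. ∎

### A.3 Proof of Theorem 5.6

Fix a trajectory and an independent point $d\sim P_s$. Then $|Z(d)-Z_s|\le\sum_k\rho_k\|\xi_s(y_k,d)\|$, and the right side has second moment at most $v^2$. Hence

$$P_s\big(|Z(d)-Z_s|>\Delta\big)\le v^2/\Delta^2\le w/64.\tag{9}$$

**Audits.** If $Z_s\le\Delta$ for some $s$, the expected audit count is at least $3nb/4$. If $Z_s>3\Delta$ for every $s$, it is at most $nb/64$. Outside rare events, trajectories of the first kind pass and those of the second kind fail.

A passing trajectory therefore has $Z_s\le3\Delta$ for some $s$. We say that it *belongs to* $s$. Theorem 5.4 and strong convexity give

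$$F_s(x_K)-F_s^*\le49\Delta^2/\mu\le\mu\delta^2/72,\qquad\|x_K-c_s^*\|\le10\Delta/\mu.\tag{10}$$

This trajectory has $Z_{s'}>5\Delta$ for every $s'\ne s$. Otherwise Theorem 5.4 would give $\|x_K-c_{s'}^*\|\le16\Delta/\mu$, contradicting $\delta\ge60\Delta/\mu$.

Endpoints belonging to the same cluster are within $20\Delta/\mu$ of each other. Endpoints belonging to different clusters are at least $40\Delta/\mu$ apart. The list thus holds exactly one trajectory for each cluster to which a passing trajectory has belonged. Call these clusters *found*.

**Stages.** At the start of a stage, let $W$ be the total weight of the clusters not yet found, and suppose $W>0$. Then $W\ge w$. Let $H$ be the set of unexplained points.

By (9), a found cluster has $P_s(H)\le w/64$. Any other cluster has $P_s(H)\ge1-Sw/64\ge1/2$. Consequently $w/2\le Q(H)\le2W$.

Take an unfound cluster with $w_s\ge W/(2S)$. Each anchor exists with probability at least $1-e^{-b/2}\ge4/5$. If it exists, its label is $s$ with probability $w_sP_s(H)/Q(H)\ge1/(8S)$. Its conditional law is then $P_s(\cdot\mid H)$, which has density at most 2.

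By Theorem 5.5, each search produces a trajectory with $Z_s\le4r\le\Delta$ with probability at least $1/(20S)$. The $Sb$ searches are independent given the past, so all of them fail with probability at most $e^{-b/20}$. This event is rare.

The clusters with $w_s<W/(2S)$ have total weight below $W/2$. Each stage therefore halves $W$. After $J$ stages, $W\le2^{-J}<w$, so every cluster is found and (10) applies.

**Rounds.** The parallel searches take $J^2K$ steps in total. A step makes $Sb^2$ calls to $\mathrm{Draw}$. Each call uses at most $2b$ points per client and $J$ evaluations per point. A step thus costs $O(D+SJb^3)$ rounds.

The audits and anchor decisions cost $O(D+Sb^2K)$ rounds per epoch. Testing whether a point is unexplained takes at most $SK$ evaluations, or $O(K)$ rounds. Drawing the anchors therefore costs $O(D+Sb^2K)$ rounds per stage. The total is $O(J^2K(D+SJb^3))$, which is the stated bound. ∎

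### A.4 Proof of Theorem 5.7

Let $\varrho=(\frac12-\alpha_0)\delta$. Strong convexity gives $\|c_s^0-c_s^*\|\le\varrho$ for every $s$. Fix $s'\ne s$, and set $u=c_{s'}^0-c_s^0$ and $l=\|c_{s'}^0-c_s^*\|$. Then $l\ge\delta-\varrho$ and $0<\|u\|\le l+\varrho$, so

$$F_s(c_{s'}^0)-F_s(c_s^0)\ge\frac\mu2(l-\varrho)(l+\varrho)\ge\alpha_0\mu\delta\|u\|.$$

For $d\sim P_s$, the difference $\ell(c_{s'}^0,d)-\ell(c_s^0,d)$ deviates from the left side by

$$\int_0^1\langle\xi_s(c_s^0+tu,d),u\rangle\,dt.$$

By Minkowski's inequality, this integral has $L^q$ norm at most $\nu_q\|u\|$. Markov's inequality then gives $P_s(\phi=s')\le\zeta$, where $\zeta=(\nu_q/(\alpha_0\mu\delta))^q$. Counting the points that leave a cluster and those that enter it,

$$\chi(\phi)\le(S-1)\zeta+\zeta/w\le2\zeta/w.\qquad∎$$

### A.5 Proof of Theorem 5.8

Fix a cluster $s$ and an iteration $k$. Write $y=y_{s,k}$ and $G=\nabla F_s(y)$. Note that $\alpha\le1/1000$.

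**The reference.** We have $(1-\alpha)w_s\le Q(\phi=s)\le(1+\alpha)w_s$. Among points assigned to $s$, the fraction whose gradient lies within $3v$ of $G$ is at least $(1-\alpha-1/9)/(1+\alpha)\ge3/4$. By Lemma A.1(3), outside rare events,

$$\|m_s-G\|\le9v\le\lambda/2.\tag{11}$$

Condition on the history before local training, and assume (11).

**The mean with true labels.** Among the $N\tau_k$ new points, let $I$ index those generated by $s$ and $I'$ those assigned to $s$. Set $M=\mathbb E|I|=N\tau_kw_s$, so that $M\ge n\tau_k\ge b$. Then

$$\Pr[|I|<M/2]\le e^{-M/8}\le\alpha^2.$$

For every new point $d_j$, let $h_j$ be the projection of $\nabla\ell(y,d_j)$ onto the ball about $m_s$, and write $\xi_j=\xi_s(y,d_j)$. By (11), this ball contains the ball of radius $\lambda/2$ about $G$. Hence

$$\|h_j-G\|\le\|\xi_j\|,\qquad\|h_j-\nabla\ell(y,d_j)\|\le(\|\xi_j\|-\lambda/2)_+\le\frac{\|\xi_j\|^2}{2\lambda}.$$

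Let $\tilde g$ be the mean of the $h_j$ over $I$, with $\tilde g=G$ if $I$ is empty. Given a nonempty $I$, its points are independent with law $P_s$. So $\tilde g$ has conditional bias at most $v^2/(2\lambda)$ and conditional variance at most $v^2/|I|$. It follows that

$$\|\mathbb E\tilde g-G\|\le\frac{v\sqrt\alpha}2,\qquad\mathbb E\|\tilde g-G\|^2\le\frac{\alpha v^2}4+\frac{2v^2}M+\alpha^2v^2\le\alpha v^2+\frac{2v^2}M.$$

**The effect of misassignment.** The count $U=|I\triangle I'|$ is a sum of independent indicators. Thus $\mathbb EU\le\alpha M$ and $\mathbb EU^2\le\alpha M+\alpha^2M^2$.

Both $g_{s,k}$ and $\tilde g$ lie in a ball of diameter $2\lambda$, so their distance is always at most $2\lambda$. When $I$ and $I'$ are nonempty, the uniform distributions on them are within total variation distance $U/|I|$. Therefore $\|g_{s,k}-\tilde g\|\le4\lambda U/M$ whenever $|I|\ge M/2$. This also holds if $I'$ is empty, since then $U=|I|$. Using $\lambda^2\alpha=v^2$,

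$$\mathbb E\|g_{s,k}-\tilde g\|\le4\lambda\alpha+2\lambda\alpha^2\le4.5v\sqrt\alpha,\qquad\mathbb E\|g_{s,k}-\tilde g\|^2\le\frac{16v^2}M+20\alpha v^2.$$

The error $e_k=g_{s,k}-G$ thus satisfies

$$\|\mathbb Ee_k\|\le5v\sqrt\alpha,\qquad\mathbb E\|e_k\|^2\le\frac{36v^2}M+42\alpha v^2.$$

**The recursion.** Let $\mathcal E_k$ be the event that (11) holds at all iterations before $k$. Substitute the last two bounds into (5), and use $M\ge\frac\theta\alpha(1-\theta/4)^{K-1-k}$. This gives

$$\mathbb E[V_{k+1}\mathbf 1_{\mathcal E_{k+1}}]\le(1-\theta/2)\,\mathbb E[V_k\mathbf 1_{\mathcal E_k}]+\frac{\theta\alpha v^2}\mu\Big(92+36(1-\theta/4)^{-(K-1-k)}\Big).$$

Since $1-\theta/2\le(1-\theta/4)^2$, unrolling and applying (4) yields

$$\mathbb E[V_K\mathbf 1_{\mathcal E_K}]\le\frac\epsilon{30}+(184+144)\frac{\alpha v^2}\mu\le0.37\epsilon.$$

**The final step.** A replaced endpoint is farther than $\sqrt\kappa R$ from $c_s^*$. Its excess risk therefore exceeds $LR^2/2\ge F_s(x^0)-F_s^*$, so replacement never increases the error.

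Every output is within $3\sqrt\kappa R$ of every true center, so its excess risk is always at most $4.5\kappa LR^2$. An event of probability at most $1/Y$ thus contributes at most $0.15\epsilon$. The total expected excess risk is at most $0.52\epsilon\le2\epsilon/3$.

**Rounds.** Local training takes $\sum_k\tau_k\le K(b+1)+4/(\alpha n)$ rounds. The references and aggregations take $O(D+Sb^2)$ rounds per iteration. ∎

### A.6 Proof of Theorem 5.9

On the event of Theorem 5.6, relabel the seeds and condition on them. They satisfy the hypothesis of Theorem 5.7 with $\alpha_0=1/3$. Hence $\chi(\phi)\le\mu\epsilon_0/(1000v^2)\le\alpha$.

Step 4 uses new data, so Theorem 5.8 bounds the conditional expected excess risk by $2\epsilon/3$. The complementary event contributes at most $0.15\epsilon$, as shown in Appendix A.5. Adding the two round counts gives $T$. The upper bound on $\epsilon_0$ follows by taking $q=2$. ∎

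### A.7 Proof of Theorem 6.1

Rescale so that $\mu=v=1$, and take $\ell(x,d)=1+\frac12\|x-d\|^2$. The centers are then the cluster means. Assumption 5.2 says that each cluster has total variance at most 1. We write $[z]$ for a point mass at $z$ and $\mathbf e_s$ for a coordinate vector.

Cluster 1 has weight $w$, and the others share the remaining weight equally. Unless stated otherwise, all clients have these proportions.

**Lemma A.2** (Two instances). Suppose a client's output laws on two instances, with centers $c_s^+$ and $c_s^-$, are within total variation distance $1/2$. Let $l_s=\|c_1^+-c_s^-\|>0$. Accuracy $\epsilon$ on both requires

$$\epsilon\ge\Big(16\sum_sl_s^{-2}\Big)^{-1}.$$

In particular, if $w\delta^2\ge1$, $l_1\le1$, and $l_s\ge\delta$ for all $s\ge2$, then $\epsilon\ge l_1^2/32$.

*Proof.* Couple the outputs so that they agree with probability at least $1/2$. Let $E_s^\pm$ be the excess risks under the two matchings. When the outputs agree, the model matched to $c_1^+$ is also matched to some $c_s^-$, and then $E_1^++E_s^-\ge l_s^2/4$. On this event, $\sum_s(E_1^++E_s^-)/l_s^2\ge1/4$. Taking expectations gives the first claim. The second follows from $\sum_{s\ge2}l_s^{-2}\le S/\delta^2\le1\le l_1^{-2}$. ∎

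**Part (a).** Let $P_s=[2\delta\mathbf e_s]$ for $s\ge2$. Let $P_1^\pm$ be the law of $(\pm t+\xi)\mathbf e_1$, where $\xi$ is standard normal and $t=\frac12\max\{1,nT\}^{-1/2}$.

Even with labels, the Kullback–Leibler divergence between the laws of all $NT$ points is $2nTt^2\le1/2$. Pinsker's inequality and Lemma A.2 give $\epsilon\ge1/(32\max\{1,nT\})$. Since $\epsilon<1/32$, this forces $T\ge1/(32n\epsilon)$.

For the diameter bound, take two clients at distance $D$. Their open balls of radius $D/2$ are disjoint, so one of them, $\mathcal B$, contains at most $N/2$ clients. Set $u_{i1}=0$ on $\mathcal B$ and $u_{i1}=Nw/(N-|\mathcal B|)\le1$ elsewhere. Split each client's remaining mass equally, and take $t=1/2$.

If $T<D/2$, the output of the client at the center of $\mathcal B$ has the same law on both instances. Lemma A.2 would then give $\epsilon\ge1/32$, a contradiction.

**Part (b).** Set $a=1/(16w\delta^2)$, $a'=aw/(1-w)\le1/(8\delta^2)$ and $z=\sqrt w\,\delta\,\mathbf e_1$. Define

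$$P_1^\pm=(1-a)[0]+a[\pm z],\qquad P_s^\pm=(1-a')[2\delta\mathbf e_s]+a'[\mp z]\quad(s\ge2).$$

Both mixtures put mass $wa$ at each of $z$ and $-z$, and they agree elsewhere. The data therefore have the same law on both instances.

The variances are at most $aw\delta^2=1/16$ and $5a'\delta^2\le5/8$. Since $\delta\ge\sqrt2$, each mean is within $1/5$ of its cluster's main atom. So the separation and all $l_s$ with $s\ge2$ are at least $\delta$. Finally, $l_1=2a\|z\|=1/(8\sqrt w\,\delta)\le1$. Lemma A.2 gives $\epsilon\ge1/(2048w\delta^2)$.

**Part (c).** Set $z=\delta\mathbf e_1$ and $a=w/(1-w)\le1/3$. Define

$$P_1^\pm=[\pm z],\qquad P_2^\pm=(1-a)[0]+a[\mp z].$$

The two mixtures coincide. The variances are at most $a\delta^2\le1$, and the separation is $(1+a)\delta$. Here $l_1=2\delta$ and $l_2\ge2\delta/3$, so $\sum_sl_s^{-2}\le5/(2\delta^2)=5w$. Lemma A.2 gives $\epsilon\ge1/(80w)$. ∎

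### A.8 Proof of Theorem 6.2

Use the same loss and scaling in dimension one, with $L=1$, on the complete graph. Every client has proportions $(w,1-w)$. Set $a=1/(4\delta^2)\le w/4$ and

$$P_1=[0],\qquad P_2=(1-a)[2\delta]+a[\delta/4].$$

Both variances are at most 1. The center $c_2^*$ is within $\delta/4$ of $2\delta$, so the separation exceeds $\delta$. The mean of the data lying in $\{0,\delta/4\}$ is

$$\bar m=\frac{(1-w)a}{w+(1-w)a}\cdot\frac\delta4\ge\frac1{40w\delta}.$$

Initialize every client's centers at $\bar m$ and $2\delta$. Both an SGD step and an averaging step form convex combinations. By induction, the first centers stay in $[0,\delta/4]$, the second stay at $2\delta$, and the assignments never change. FedSPD's condition $\|c_{is}^t-c_s^*\|\le(\frac12-\alpha_0)\sqrt{\mu/L}\,\delta$ thus holds at all times with $\alpha_0=1/4$.

Given the clients' cluster selections, each first center is a fixed convex combination of $\bar m$ and points with mean $\bar m$. Its expectation is therefore $\bar m$. By Jensen's inequality, the averaged first center has expected excess risk at least $\bar m^2/2\ge1/(3200w^2\delta^2)$. ∎

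## B Detailed Comparison between ColdSPD and FedSPD

**Initialization.** FedSPD assumes its bounded cluster error condition at every round. If that condition holds only at the start, with $\delta$ the separation, smoothness already gives the hypothesis of Theorem 5.7. One client's initial centers can then serve as the seeds, and Theorem 5.8 applies without Assumption 5.3. Theorem 5.9 removes the initial condition as well.

**Misassignment.** The example of Appendix A.8 also meets FedSPD's other assumptions.

- The risks are at least 1, and gradients are unbiased on points of the true cluster.
- Gradients are bounded on the interval containing all iterates. No strongly convex risk has bounded gradients on the whole space.
- Each averaging matrix is an orthogonal projection that equals full averaging with positive probability. The consensus assumption therefore holds with $\beta=1$.

Thus (1) cannot hold for every $\epsilon$ when points may be misassigned. If unbiasedness is instead imposed on the *assigned* points, the bias has been assumed away. The relevant comparison is then Theorem 5.8 with $\chi(\phi)=0$, which has no floor.

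**Network dependence.** FedSPD assumes that each window of $\beta$ rounds contracts the expected squared distance to consensus by a factor $1-p$. Suppose this holds for every cluster, with doubly stochastic matrices that are independent across windows. Start from the vector that equals 1 at client $i$ and 0 elsewhere.

Client $i$ selects some cluster during the first window with probability at most $\beta/S$. If it does not select that cluster, the vector is unchanged. Hence $S\le\beta/p$.

Now let $i$ be an endpoint of a diameter. After $l$ windows with $l\beta<D$, the other endpoint still holds 0, so $N^{-2}\le(1-p)^l$. Hence $D\le\beta(1+2p^{-1}\ln N)$.

The second term of Theorem 5.9 is therefore at most $\tilde O(\sqrt\kappa\,\beta/p)$. The corresponding term in (1) is at least $\kappa\sqrt{n/N}\,\beta/p$ up to logarithms. Ours improves on it by a factor $\sqrt{\kappa n/N}$ when $\kappa\ge N/n$, and it remains proportional to $D+S$ however slowly the graph mixes.
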